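\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exact recovery of multivariate splines on unknown meshes from a polynomial projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a spline of degree $r$ in any number of variables, on an unknown shape-regular mesh of size $h$, can be recovered exactly from its projection onto algebraic polynomials of degree $\mathcal{O}((r+1)/h)$. This order is optimal even when the mesh is known. More generally, it suffices that each ball of diameter $h$ in the Chebyshev metric meets a bounded number of pieces. No separation, genericity, sign or boundary conditions are needed. The spline is the unique solution of a convex problem, depends stably on the data, and can be computed by a globally convergent iteration of local fits. We also treat curved meshes and measures on curves and surfaces. The proofs rest on a local inverse inequality between two Sobolev norms of negative order, which holds uniformly as the pieces degenerate.
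\end{abstract}

\section{Introduction}

A spectral method delivers the projection of a function onto a space of algebraic polynomials, which is a poor approximation when the function has jumps or kinks. Bendory, Dekel and Feuer \cite{BDF} proposed to restore the lost resolution by post-processing, and took the recovery of a spline with unknown knots as the model problem. Building on \cite{CF}, they solved it in one variable by Total Variation (TV) minimization, for separated knots and known boundary values. Noisy data were treated in \cite{DM}.

In two variables, \cite{BDF} recovers sums of Dirac measures, but not splines. The derivatives of a multivariate spline are carried by the faces of its mesh. These faces touch one another, so they are never separated, and a `dual' polynomial that has modulus one on an edge has modulus one on the whole line through it. In this work we solve the multivariate problem by a different method. For quasi-uniform meshes, the amount of data that we use is proportional to the number of cells. In the language of \cite{VMB}, this is sampling at the rate of innovation, up to a constant factor.

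Let $\Omega:=[-1,1]^d$, and let $\mathcal{M}$ be the space of finite real Borel measures on $\Omega$. An integrable function $f$ is identified with the measure $f\,dx$. Let $V_N$ be the space of polynomials of degree at most $N$ in each variable, and let $\{P_k\}_{k\in\mathbb{N}_0^d}$ be the orthonormal tensor-product Legendre basis. Knowing the inner-products of $f\in\mathcal{M}$ with any basis of $V_N$ is the same as knowing
\begin{equation*}
\Pi_Nf:=\sum_{|k|_\infty\le N}\langle f,P_k\rangle P_k .
\end{equation*}
As in \cite{BDF}, distances are measured by
\begin{equation*}
\rho(x,y):=\max_i|\arccos x_i-\arccos y_i| .
\end{equation*}
We replace separation by a local counting condition, in the spirit of Donoho's condition for spikes \cite{Donoho}.

\begin{definition}\label{def:class}
Let $0<h\le1$. A window of size $h$ is a set $\{x\in\Omega:\rho(x,x_0)<h/2\}$, with $x_0\in\Omega$. For $\mathcal{F}\subset\mathcal{M}$, we denote by $\mathcal{F}(h)$ the set of measures that coincide on each window of size $h$ with some member of $\mathcal{F}$, which may depend on the window. For $r\ge0$ and $K\ge1$, we denote by $\mathcal{S}_{r,K}$ the set of functions on $\Omega$ of the form
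\begin{equation*}
\sum_{i=1}^Kp_i\mathbf{1}_{T_i},
\end{equation*}
where the $T_i$ are arbitrary simplices in $\mathbb{R}^d$, and the $p_i$ are polynomials of total degree at most $r$.
\end{definition}

Thus a piecewise polynomial on a simplicial mesh belongs to $\mathcal{S}_{r,K}(h)$ if no window meets more than $K$ cells. The cells may be arbitrarily small or thin, the mesh need not be conforming, and any smoothness across the faces is allowed. For $d=1$, knots at mutual $\rho$-distance at least $h$ correspond to $K=2$. Our main result is the following.

\begin{theorem}\label{th:main}
There is a constant $C_d$, depending only on $d$, with the following property. Let
\begin{equation}\label{eq:N}
N\ge C_d\,K^2\log(2K)\,\frac{r+1}{h}.
\end{equation}
Then there is a convex functional $R:\mathcal{M}\to[0,\infty]$, depending only on $d,r,K,h,N$, such that every $f\in\mathcal{S}_{r,K}(h)$ is the unique solution of
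\begin{equation}\label{eq:min}
\min_{u\in\mathcal{M}}R(u)\quad\mbox{subject to}\quad\Pi_Nu=\Pi_Nf .
\end{equation}
In particular, $\Pi_N$ is injective on $\mathcal{S}_{r,K}(h)$. Conversely, if $N+1<\pi(K-1)(r+1)/h$, then $\Pi_Nf=0$ for some nonzero $f\in\mathcal{S}_{r,K}(h)$.
\end{theorem}

The functional $R$ takes the place of the TV norm, and is given explicitly in (\ref{eq:R}). It is finite on all splines, and it is a multiple of $\|\Pi_Nu\|_2^2$ plus $\mathcal{O}(h^{-d})$ terms, each of which sees a single window. The converse shows that (\ref{eq:N}) has the optimal order in both $r$ and $h$. We do not know whether $K^2\log(2K)$ can be replaced by $K$.

For example, let $\mathcal{T}$ be a simplicial mesh in which every cell $T$ has Euclidean diameter at least $h$ and contains a ball of radius $\kappa\operatorname{diam}T$. A window lies in a cube of side $h$. If $T$ meets this cube, we shrink $T$ towards a common point until its diameter is $h$. This produces disjoint balls of radius $\kappa h$ in a cube of side $3h$, so $K$ is bounded in terms of $d$ and $\kappa$. If $\mathcal{T}$ is also a quasi-uniform mesh of $\Omega$ of size $h$, then the least admissible $N$ satisfies
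\begin{equation*}
\dim V_N\le C\,(r+1)^d\,\#\mathcal{T},
\end{equation*}
with $C$ independent of $r$ and $h$. Up to a constant, this is the dimension of the space of piecewise polynomials on $\mathcal{T}$. Hence not knowing the vertices and the connectivity costs only a constant factor.

We compare this with earlier multivariate results. Gravin, Lasserre, Pasechnik and Robins \cite{GLPR} recover a convex polytope with a polynomial density by applying Prony's method to its projections onto lines; see \cite{GPSS,diDio} for non-convex polytopes and step functions. The method uses few moments, but their degree is proportional to the number of vertices. On a quasi-uniform mesh this means degree of order $\#\mathcal{T}$, whereas we need $(\#\mathcal{T})^{1/d}$. For Fourier data, Holler and Wirth \cite{HW} reach the order $1/h$ for piecewise constants on axis-parallel product grids, under an additional assumption on the jumps. Ongie and Jacob \cite{OJ} treat piecewise constants whose edge set is the zero set of one trigonometric polynomial of low degree, and De Castro, Duval and Petit \cite{DDP} treat smooth edges under a source condition.

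Neither the flatness of the faces nor the polynomial form of the pieces is essential. Below, $\mathcal{H}^k$ is the $k$-dimensional Hausdorff measure.

\begin{definition}
We denote by $\mathcal{A}_K$ the set of sums of at most $K$ finite measures of the form $w\,\mathcal{H}^k|_X$. Here $0\le k\le d$, the set $X\subset\Omega$ has dimension at most $k$, and the graph of $w:X\to\mathbb{R}$ is given by a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$.
\end{definition}

\begin{theorem}\label{th:curved}
There is a constant $C_{d,K}$, depending only on $d$ and $K$, such that for $N\ge C_{d,K}/h$, every $f\in\mathcal{A}_K(h)$ is the unique solution of (\ref{eq:min}), for a convex functional $R$ that depends only on $d,K,h,N$.
\end{theorem}

This covers isoparametric and rational splines on curved meshes, including cusps and tangencies. It also covers signed mixtures of spikes, curves, surfaces and solid pieces. Determination by finitely many moments was proved in \cite{LP} for sets defined by one polynomial inequality. In Theorem \ref{th:curved}, only the local complexity of $f$ is bounded. Our proof gives no explicit bound for $C_{d,K}$.

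The recovery is stable, with constants that do not deteriorate as the number of pieces grows.

\begin{theorem}\label{th:stable}
In the setting of Theorem \ref{th:main} or Theorem \ref{th:curved}, there are constants $C,\gamma$, depending only on $d,K$ and, for splines, on $r$, such that any two members $f,g$ of the class satisfy
\begin{equation}\label{eq:extra}
\|\Pi_M(f-g)\|_2\le C\,(Mh)^\gamma\,\|\Pi_N(f-g)\|_2\,,\quad M\ge1/h .
\end{equation}
For $f,g\in\mathcal{S}_{r,K}(h)$ we also have
\begin{equation}\label{eq:holder}
\|f-g\|_2\le C\,\|\Pi_N(f-g)\|_2^{\frac{1}{2\gamma+1}}\,\|f-g\|_\infty^{\frac{2\gamma}{2\gamma+1}} .
\end{equation}
\end{theorem}

Section 2 shows that exact recovery follows from an inverse inequality on a single window. Section 3 establishes this inequality and deduces the three theorems. Section 4 gives an iteration that converges to $f$ geometrically, with no initial guess of the mesh.

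\section{The Local Inverse Inequality}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We use the standard fact that for every interval $I$ and every $p\ge1$, there is a $C^\infty$ function that increases from $0$ to $1$ inside $I$, and whose derivatives of order $a\le p$ are bounded by $(Cp/|I|)^a$ (see \cite[Section 1.4]{Hor}).

Let $L:=\lceil4\pi/h\rceil$ and $\eta:=\pi/L$, so that $h/5\le\eta\le h/4$. For $j\in\{0,\dots,L\}^d$, put
\begin{align*}
U_j&:=\{x\in\Omega:|\arccos x_i-j_i\eta|<\eta,\ 1\le i\le d\},\\
W_j&:=\{x\in\Omega:|\arccos x_i-j_i\eta|<2\eta,\ 1\le i\le d\},
\end{align*}
where $\arccos$ takes values in $[0,\pi]$. Each $W_j$ lies in a window of size $h$, and each point belongs to at most $4^d$ of the $W_j$. The grid interval $I_l:=[\cos((l+1)\eta),\cos(l\eta)]$, $0\le l<L$, has length $2\sin(\eta/2)\sin((l+\frac12)\eta)$. Therefore the lengths of adjacent grid intervals differ by a factor of at most $3$, and
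\begin{equation}\label{eq:grid}
\eta\sqrt{1-x^2}\le\pi|I_l|\,,\quad x\in I_l .
\end{equation}

Fix integers $m\ge2$, $s\ge2m$ and $B\ge s$, to be chosen later, and let $\ell:=\eta/B$. For $\sigma\in\{m,s\}$ and $\varphi\in C^\infty(\Omega)$, define
\begin{equation}\label{eq:norm}
\|\varphi\|_{(\sigma)}^2:=\sum_{|\alpha|_\infty\le\sigma}\ell^{2|\alpha|}\int_\Omega|\partial^\alpha\varphi(x)|^2\prod_{i=1}^d(1-x_i^2)^{\alpha_i}\,dx .
\end{equation}
This norm is local. By the orthogonality of the associated Legendre functions, it is also diagonal in the Legendre basis:
\begin{equation}\label{eq:weights}
\|\varphi\|_{(\sigma)}^2=\sum_kw_\sigma(k)\langle\varphi,P_k\rangle^2,\qquad
w_\sigma(k):=\prod_{i=1}^d\ \sum_{a=0}^{\min(\sigma,k_i)}\ell^{2a}\frac{(k_i+a)!}{(k_i-a)!}.
\end{equation}
The dual norm is given by $\|u\|_{(-\sigma)}^2=\sum_k\langle u,P_k\rangle^2/w_\sigma(k)$. It is dominated by the $L^2$ norm. It is finite on $\mathcal{M}$, because $\|P_k\|_\infty^2=\prod_i(k_i+\frac12)$ and $\sigma\ge2$. We need two local versions of it,
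\begin{align*}
a_j(u)&:=\sup\{\langle u,\varphi\rangle:\ \operatorname{supp}\varphi\subset W_j,\ \|\varphi\|_{(s)}\le1\},\\
b_j(u)&:=\sup\{\langle u,\varphi\rangle:\ \operatorname{supp}\varphi\subset U_j,\ \|\varphi\|_{(m)}\le1\}.
\end{align*}
Here $\varphi\in C^\infty(\Omega)$ and supports are taken in $\Omega$, so $\varphi$ need not vanish on $\partial\Omega$. Both $a_j^2$ and $b_j^2$ are quadratic forms, and they depend only on the restriction of $u$ to $W_j$.

\begin{lemma}\label{lem:norms}
There are a smooth partition of unity $\{\chi_j\}$ on $\Omega$, with $\operatorname{supp}\chi_j\subset U_j$, and a constant $D=C^m$, such that for all $u,u_j\in\mathcal{M}$ and $N\ge2s$,
\begin{align}
\sum_ja_j(u)^2&\le4^d\|u\|_{(-s)}^2,\label{eq:a}\\
\Big\|\sum_j\chi_ju_j\Big\|_{(-m)}^2&\le D^2\sum_jb_j(u_j)^2,\label{eq:b}\\
\|u-\Pi_Nu\|_{(-s)}&\le\varepsilon\|u\|_{(-m)}\,,\qquad\varepsilon:=\Big(\frac{2}{\ell N}\Big)^{s-m}.\label{eq:gap}
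\end{align}
\end{lemma}

\begin{proof}
Let $\varphi_j$ be admissible in the definition of $a_j$, and put $c_j:=\langle u,\varphi_j\rangle$. By bounded overlap,
\begin{equation*}
\sum_jc_j^2=\Big\langle u,\sum_jc_j\varphi_j\Big\rangle\le2^d\|u\|_{(-s)}\Big(\sum_jc_j^2\Big)^{1/2},
\end{equation*}
which gives (\ref{eq:a}).

For $d=1$, choose $\chi_j$ equal to $1$ near $\cos(j\eta)$, with transitions in the middle thirds of the adjacent grid intervals, so that $\sum_j\chi_j=1$ and $|\chi_j^{(a)}|\le(Cm/|I_l|)^a$ on $I_l$ for $a\le m$. By (\ref{eq:grid}) and $B\ge m$, we have $\ell^a(1-x^2)^{a/2}|\chi_j^{(a)}|\le C^a$. For general $d$, take tensor products. The Leibniz rule and bounded overlap give $\sum_j\|\chi_j\varphi\|_{(m)}^2\le D^2\|\varphi\|_{(m)}^2$ with $D=C^m$. Since $|\langle\sum_j\chi_ju_j,\varphi\rangle|\le\sum_jb_j(u_j)\|\chi_j\varphi\|_{(m)}$, the Cauchy--Schwarz inequality gives (\ref{eq:b}).

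Finally, if $k_i>N$ and $a<s$, then the ratio of the terms with indices $a+1$ and $a$ in the $i$-th factor of $w_s(k)$ is $\ell^2(k_i+a+1)(k_i-a)\ge(\ell N/2)^2$. The last $m+1$ terms of this factor therefore add up to at least $\varepsilon^{-2}$ times the first $m+1$ terms. Hence $w_s(k)\ge\varepsilon^{-2}w_m(k)$ for $|k|_\infty>N$, and (\ref{eq:gap}) follows.
\end{proof}

For general measures, $b_j$ cannot be bounded by a multiple of $a_j$, as rapid oscillations show. The next theorem says that such a bound for differences of members of $\mathcal{F}$ is all that we need. It plays the role that the existence of dual interpolating polynomials plays in \cite{BDF,CF}.

Given $A\ge1$, let $q_j:=A^2a_j^2-b_j^2$, and define
\begin{equation*}
J_j(u):=\inf\Big\{\sum_i\lambda_i\,q_j(g_i-u):\ u=\sum_i\lambda_ig_i\mbox{ on }W_j,\ g_i\in\mathcal{F}\Big\}.
\end{equation*}
The infimum is over finite convex combinations, and $\inf\emptyset=\infty$. Thus $J_j(u)$ is the least `variance' of a representation of $u$ on $W_j$ as a mixture of members of $\mathcal{F}$. We set
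\begin{equation}\label{eq:R}
R(u):=4^dA^2\|\Pi_Nu\|_2^2+\sum_jJ_j(u).
\end{equation}
The construction of $J_j$ is borrowed from the representation of monotone operators by convex functions \cite{Penot}. Non-convex penalties that become convex on adding a quadratic data term are also used in sparse regression \cite{Sel}.

\begin{theorem}\label{th:principle}
Let $\mathcal{F}\subset\mathcal{M}$ and $A=A_0^s$, with $A_0\ge1$. Assume that
\begin{equation}\label{eq:inverse}
b_j(f-g)\le A\,a_j(f-g)\quad\mbox{for all $j$ and all }f,g\in\mathcal{F}.
\end{equation}
If $N\ge CA_0^2B/h$, with $C$ sufficiently large, then $R$ is non-negative and convex, and every $f\in\mathcal{F}(h)$ is the unique solution of (\ref{eq:min}). Moreover, with $\Lambda:=2^dAD$,
\begin{equation}\label{eq:lip}
\|f-g\|_{(-m)}\le2\Lambda\|\Pi_N(f-g)\|_2\,,\quad f,g\in\mathcal{F}(h).
\end{equation}
\end{theorem}

\begin{proof}
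We have $4\Lambda\le(CA_0)^s$, $s-m\ge s/2$ and $\ell\ge h/(5B)$. So the assumption on $N$ gives $N\ge2s$ and
\begin{equation}\label{eq:small}
\Lambda\varepsilon\le1/4 .
\end{equation}
Let $v=f-g$, with $f,g\in\mathcal{F}(h)$. On each $W_j$, $v$ is a difference of two members of $\mathcal{F}$. Applying (\ref{eq:b}), (\ref{eq:inverse}), (\ref{eq:a}) and (\ref{eq:gap}) in this order, we get
\begin{equation*}
\|v\|_{(-m)}\le\Lambda\|v\|_{(-s)}\le\Lambda\|\Pi_Nv\|_2+\tfrac14\|v\|_{(-m)},
\end{equation*}
which proves (\ref{eq:lip}).

If $u=\sum_i\lambda_ig_i$ on $W_j$, then, since $q_j$ is a quadratic form,
\begin{equation*}
\sum_i\lambda_iq_j(g_i-u)=\sum_i\lambda_iq_j(g_i)-q_j(u)=\frac12\sum_{i,i'}\lambda_i\lambda_{i'}q_j(g_i-g_{i'}).
\end{equation*}
The second expression shows that $J_j+q_j$ is convex, because representations of two measures can be mixed. The third expression and (\ref{eq:inverse}) show that $J_j\ge0$. By Lemma \ref{lem:norms} and (\ref{eq:small}), the quadratic form
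\begin{equation*}
q(u):=4^dA^2\|\Pi_Nu\|_2^2-\sum_jq_j(u)
\end{equation*}
satisfies
\begin{equation*}
q(u)\ge\big(D^{-2}-4^dA^2\varepsilon^2\big)\|u\|_{(-m)}^2\ge\tfrac{15}{16}D^{-2}\|u\|_{(-m)}^2 .
\end{equation*}
Therefore $R=q+\sum_j(J_j+q_j)$ is convex, and strictly convex where it is finite. If $f\in\mathcal{F}(h)$, then $J_j(f)=0$ for all $j$, while the first term of (\ref{eq:R}) is constant on the constraint set. So $f$ solves (\ref{eq:min}), and by strict convexity it is the only solution.
\end{proof}

\section{Proofs of the main results}

It remains to prove (\ref{eq:inverse}). The difficulty is that $f-g$ may consist of arbitrarily thin slivers that cancel one another to high order. We first show that if $f-g$ is cut off sharply to a set between $U_j$ and $W_j$, then $b_j(f-g)$ is controlled by a fixed number of moments of the truncation. A sharp cut can destroy the cancellation, so the second step is to find a cut whose moments are controlled by $a_j(f-g)$.

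Fix $j$, and write $U=U_j$, $W=W_j$. Reflecting coordinates if necessary, we may assume that $j_i\le L/2$ for all $i$. Let $z$ be the affine coordinates in which $\overline W=[0,1]^d$ and $z_i$ is a decreasing function of $x_i$. In these coordinates, let $U^+\subset\mathbb{R}^d$ be the open $\frac1{40}$-neighborhood of $U$ in the maximum norm. Each side of $W$ consists of at most four grid intervals, so each of them has relative length at least $1/(1+3+9+27)$. Consequently, the sides of $U$ have $z$-length at least $\frac1{40}$, and
\begin{equation*}
U^+\cap\Omega\subset W .
\end{equation*}

Let $\Delta_i$ be the side lengths of $W$ in the $x$ coordinates, and let $|W|=\prod_i\Delta_i$. Then
\begin{equation}\label{eq:compare}
cz_i\le\frac{\eta^2(1-x_i^2)}{\Delta_i^2}\le C\quad\mbox{on }W .
\end{equation}
Indeed, $t=\arccos x_i$ is at most $3\pi/4$ on $W$, so $1-x_i^2\asymp t^2$ and $\Delta_i\asymp(j_i+1)\eta^2$. If $j_i\ge3$, the middle quantity in (\ref{eq:compare}) is therefore $\asymp1$. If $j_i\le2$, it is $\asymp t^2/\eta^2\asymp(1-\cos t)/\Delta_i=z_i$.

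Fix $f,g\in\mathcal{F}$. Let $v$ be the restriction of $f-g$ to $W$, regarded as a measure on $[0,1]^d$, and put
\begin{equation*}
\Gamma:=|W|^{1/2}a_j(f-g).
\end{equation*}
Until the end of Section 3.2, derivatives and moments refer to the $z$ coordinates. If $\psi\in C_c^\infty(U^+)$, then its restriction to $\Omega$ is supported in $W$. So (\ref{eq:norm}) and the upper bound in (\ref{eq:compare}) give
\begin{equation}\label{eq:test}
|\langle v,\psi\rangle|\le C^s\,\Gamma\max_{|\beta|_\infty\le s}B^{-|\beta|}\|\partial^\beta\psi\|_\infty\,,\quad\psi\in C_c^\infty(U^+).
\end{equation}

We say that a measure $\nu$ on $[0,1]^d$ has \emph{at most $n$ sign changes} if the following holds for every unit vector $\theta$. Let $\nu_\theta$ be the image of $\nu$ under $z\mapsto\theta\cdot z$. Then there are $p\le n$ points $t_1,\dots,t_p\in[-\sqrt d,\sqrt d]$, repetitions allowed, such that the measure $\prod_i(t-t_i)\,d\nu_\theta(t)$ is non-negative or non-positive. The next lemma quantifies the classical fact that a univariate function with at most $n$ sign changes cannot be orthogonal to all polynomials of degree $n$, unless it vanishes.

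\begin{lemma}\label{lem:moments}
Let $E\supset U$ be a Borel set such that $\nu:=\mathbf{1}_Ev$ has at most $n$ sign changes, and let $m=2(n+d+2)$. Then
\begin{equation*}
b_j(f-g)\le\Big(\frac{CB}{m}\Big)^{dm}|W|^{-1/2}\mu\,,\qquad\mu:=\max_{|\alpha|\le n}\Big|\int_Ez^\alpha\,dv\Big| .
\end{equation*}
\end{lemma}

\begin{proof}
We first estimate the Fourier transform of $\nu$ at $\xi=|\xi|\theta$. Let $t_1,\dots,t_p$ be the points associated with $\theta$, and put $\omega_k(t):=\prod_{i\le k}(t-t_i)$. Newton's interpolation formula for $G(t):=e^{-\mathrm{i}|\xi|t}$ reads
\begin{equation*}
G(t)=\sum_{k<p}G[t_1,\dots,t_{k+1}]\,\omega_k(t)+G[t_1,\dots,t_p,t]\,\omega_p(t).
\end{equation*}
By the Hermite--Genocchi formula, a divided difference of $G$ of order $k$ has modulus at most $|\xi|^k/k!$. The absolute values of the coefficients of the polynomial $\omega_k(\theta\cdot z)$ add up to at most $(2\sqrt d)^k$, so $|\int\omega_k\,d\nu_\theta|\le(2\sqrt d)^k\mu$. Since $\omega_p\,d\nu_\theta$ has one sign, its total variation equals $|\int\omega_p\,d\nu_\theta|$. Integrating against $\nu_\theta$, we obtain
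\begin{equation}\label{eq:fourier}
|\hat\nu(\xi)|\le\mu\sum_{k=0}^n\frac{(2\sqrt d\,|\xi|)^k}{k!}.
\end{equation}

Next, let $\varphi\in C^\infty(\Omega)$ be supported in $U$, with $\|\varphi\|_{(m)}\le1$, and let $n':=n+d+1=m/2-1$. The function $\varphi$ vanishes near the faces $z_i=1$. So for $|\alpha|\le n'$ and $z\in[0,1]^d$, Taylor's formula in each variable gives
\begin{equation*}
\partial^\alpha\varphi(z)=\pm\int_{\prod_i[z_i,1]}\partial_1^m\cdots\partial_d^m\varphi(y)\prod_i\frac{(y_i-z_i)^{m-1-\alpha_i}}{(m-1-\alpha_i)!}\,dy .
\end{equation*}
Here $(y_i-z_i)^{m-1-\alpha_i}\le y_i^{m/2}$ and $\alpha_i!\,(m-1-\alpha_i)!\ge(cm)^m$. By the lower bound in (\ref{eq:compare}),
\begin{equation*}
\int_{[0,1]^d}|\partial_1^m\cdots\partial_d^m\varphi(y)|^2\prod_iy_i^m\,dy\le(CB)^{2dm}|W|^{-1}.
\end{equation*}
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:Phi}
\Phi:=\max_{|\alpha|\le n'}\ \max_{[0,1]^d}\frac{|\partial^\alpha\varphi|}{\alpha!}\le\Big(\frac{CB}{m}\Big)^{dm}|W|^{-1/2}.
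\end{equation}

We extend $\varphi$ from $[0,1]^d$ to $[0,\infty)^d$ by zero, and then to $\mathbb{R}^d$ by Hestenes' reflection, one variable at a time. In the first variable, this is
\begin{equation*}
\varphi(z_1,z'):=\sum_{l=0}^{n'}c_l\,\varphi\big(-(1+l/n')z_1,z'\big)\,,\quad z_1<0,
\end{equation*}
where the $c_l$ are the values at $1$ of the Lagrange basis for the nodes $-(1+l/n')$. We have $|c_l|\le(3n')^{n'}/(l!\,(n'-l)!)$, and thus $\sum_l|c_l|\le(6e)^{n'}$. The extension is of class $C^{n'}$, is supported in $[-1,1]^d$, and satisfies $\|\partial^\alpha\varphi\|_\infty\le C^m\alpha!\,\Phi$ for $|\alpha|\le n'$. Hence $|\xi|^k|\hat\varphi(\xi)|\le C^mk!\,\Phi$ for $k\le n'$. Using the exponent $k$ on $|\xi|\le1$ and the exponent $k+d+1$ elsewhere, we get
\begin{equation*}
\int_{\mathbb{R}^d}\frac{|\xi|^k}{k!}\,|\hat\varphi(\xi)|\,d\xi\le C^m\Phi\,,\quad k\le n .
\end{equation*}
By Fourier inversion and (\ref{eq:fourier}), $|\langle f-g,\varphi\rangle|=|\langle\nu,\varphi\rangle|\le C^m\mu\,\Phi$. Together with (\ref{eq:Phi}), this proves the lemma.
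\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

We use the following well-known property of parametric polytopes. Let $P(y)\subset[0,1]^d$ be defined by at most $C$ linear inequalities, whose normals are fixed and whose right-hand sides are affine in a parameter $y$. Then there are at most $C$ hyperplanes in the parameter space such that, on every convex set that avoids them and for every polynomial $p$, the integral $\int_{P(y)}p$ is a polynomial in $y$ of degree at most $\deg p+d$.

To see this, note that any $d$ of the constraints with independent normals define a candidate vertex, which is affine in $y$. The slack of each constraint at each candidate is affine in $y$ as well. We take the zero sets of the non-constant slacks. On a convex set that avoids them, all slacks have constant sign, so $P(y)$ has a fixed face lattice and its vertices are affine in $y$. If $P(y)$ has positive volume, we use its barycentric subdivision. Each simplex of this subdivision is the image of a reference simplex under a map that is affine in $y$. The Jacobian is a non-vanishing polynomial in $y$ of degree at most $d$, and the claim follows.

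Now let $\mathcal{F}=\mathcal{S}_{r,K}$, so that the density of $v$ is a sum of $2K$ terms $p_i\mathbf{1}_{T_i\cap[0,1]^d}$. Let $Q$ be the closed $\frac1{80}$-neighborhood of $U$ in the maximum norm, and let $Y:=(-\frac1{80},\frac1{80})^d$. We cut along translates of $Q$, for which
\begin{equation*}
U\subset Q+y\subset U^+,\quad y\in Y .
\end{equation*}

For fixed $y$ and $\theta$, apply the property above to each simplex, with parameter $t$. It shows that the continuous function $t\mapsto v(\{z\in Q+y:\theta\cdot z\le t\})$ consists of at most $CK$ polynomial pieces of degree at most $r+d$. Hence $\mathbf{1}_{Q+y}v$ has at most $n:=C_0K(r+1)$ sign changes, where the positive integer $C_0$ depends only on $d$. We choose
\begin{equation}\label{eq:choice}
m:=2(n+d+2),\qquad s:=m\lceil2\log(2K)\rceil,\qquad B:=sK .
\end{equation}

We now look for a good cut. Put
\begin{equation*}
\mu_\alpha(y):=\int_{Q+y}z^\alpha\,dv\,,\quad|\alpha|\le n,
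\end{equation*}
and apply the same property with parameter $y$. It gives at most $CK$ hyperplanes, which do not depend on $\alpha$. The points of $Y$ within distance $2\sqrt d\,\delta$ of these hyperplanes or of $\partial Y$ occupy volume at most $CK\delta$. So for $\delta=c/K$, there is a point $y_0$ such that the cube $Y_2:=y_0+[-2\delta,2\delta]^d$ lies in $Y$ and avoids all the hyperplanes. On $Y_2$, every $\mu_\alpha$ is a polynomial of degree at most $n+r+d\le s$.

Fix $\alpha$, let $Y_1:=y_0+[-\delta,\delta]^d$, and define $S\ge0$ by
\begin{equation*}
S^2:=\delta^{-d}\int_{Y_1}\mu_\alpha(y)^2\,dy .
\end{equation*}
The univariate orthonormal Legendre polynomial of degree $k$ is bounded by $C^{k+1}$ on the complex disc of radius $3$. Expanding on $Y_1$, we see that the polynomial that represents $\mu_\alpha$ is bounded by $C^sS$ on the polydisc of radius $3\delta$ about $y_0$. By Cauchy's estimates,
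\begin{equation}\label{eq:cauchy}
|\partial^\beta\mu_\alpha|\le C^sS\,(s/\delta)^{|\beta|}\quad\mbox{on }Y_2,\quad|\beta|_\infty\le s .
\end{equation}
Choose a smooth $\zeta\ge0$, equal to $1$ on $Y_1$ and supported in $Y_2$, with $|\partial^\beta\zeta|\le(Cs/\delta)^{|\beta|}$ for $|\beta|_\infty\le s$. Define
\begin{equation*}
\psi(z):=z^\alpha\,\big(\mathbf{1}_Q*(\zeta\mu_\alpha)\big)(z).
\end{equation*}
Then $\psi\in C_c^\infty(U^+)$, and by Fubini's theorem,
\begin{equation*}
\langle v,\psi\rangle=\int\zeta(y)\,\mu_\alpha(y)^2\,dy\ge\delta^dS^2 .
\end{equation*}
On the other hand, $|\partial^\beta z^\alpha|\le C^ss^{|\beta|}$ on $U^+$, and $s/\delta\le CB$. So (\ref{eq:cauchy}) and the Leibniz rule give
\begin{equation*}
\|\partial^\beta\psi\|_\infty\le C^s\delta^dS\,B^{|\beta|}\,,\quad|\beta|_\infty\le s .
\end{equation*}
From (\ref{eq:test}) we conclude that $S\le C^s\Gamma$. By (\ref{eq:cauchy}) with $\beta=0$,
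\begin{equation*}
|\mu_\alpha(y_0)|\le C^s\Gamma\,,\quad|\alpha|\le n .
\end{equation*}

We apply Lemma \ref{lem:moments} with $E=Q+y_0$. By (\ref{eq:choice}), $B/m\le(2K)^2$, and therefore $(B/m)^{dm}\le e^{ds}$. Thus (\ref{eq:inverse}) holds with $A=A_0^s$, where $A_0$ depends only on $d$. Since $B\le C(r+1)K^2\log(2K)$, the first assertion follows from Theorem \ref{th:principle}.

For the converse, note that its hypothesis forces $K\ge2$. The knots $\cos(lh/(K-1))$, for integers $0<l<\pi(K-1)/h$, divide $[-1,1]$ into at least $\pi(K-1)/h$ intervals. The piecewise polynomials of degree $r$ on this partition form a space of dimension greater than $N+1$. So a nonzero one is orthogonal to all polynomials of degree $N$. Regarded as a function $f(x_1)$ on $\Omega$, it satisfies $\Pi_Nf=0$. A window sees at most $K-1$ knots, so there $f$ is a polynomial plus at most $K-1$ polynomials multiplied by indicators of half-spaces. Within $\Omega$, the whole space and any half-space coincide with large simplices. Hence $f\in\mathcal{S}_{r,K}(h)$.
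\qed

\subsection{Proof of Theorem \ref{th:curved}}

Let $\mathcal{F}=\mathcal{A}_K$. In this subsection, constants may also depend on $K$. We use two known results.

\begin{enumerate}
\item[(i)] Let $\{X_b\}$ be a globally subanalytic family of sets of dimension at most $k$; for instance, a semialgebraic family. Then $\{b:\mathcal{H}^k(X_b)<\infty\}$ is globally subanalytic, and on this set $\mathcal{H}^k(X_b)$ is a polynomial in globally subanalytic functions of $b$ and their logarithms (\cite{CLR}; see also \cite{CM}). In particular, it is definable in the structure $\mathbb{R}_{\mathrm{an,exp}}$.
\item[(ii)] The structure $\mathbb{R}_{\mathrm{an,exp}}$ is o-minimal \cite{DrM}. Hence, for every definable family of functions $H_b:\mathbb{R}\to\mathbb{R}$, there is an integer $p$ with the following property. For each $b$, one can remove at most $p$ points from $\mathbb{R}$, so that on each remaining interval $H_b$ is continuous, monotone, and does not change sign \cite[Chapter 3]{Dries}.
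\end{enumerate}

\noindent These two results were combined in a similar way in \cite{BGZZ}, to estimate oscillatory integrals.

The terms $w\,\mathcal{H}^k|_X$ of $f$ and $g$ belong to finitely many semialgebraic families, one for each $k$ and each Boolean formula, with the coefficients of the polynomials as parameters. We include the affine map $x\mapsto z$ and the box $U$ among the parameters. If $E$ ranges over a semialgebraic family, then $\int_{X\cap E}z^\alpha w\,d\mathcal{H}^k$ is the difference of the $(k+1)$-dimensional volumes of the two sets
\begin{equation*}
\{(x,t):\ x\in X\cap E,\ 0<t<\pm z(x)^\alpha w(x)\}.
\end{equation*}
By (i), for each fixed $\alpha$, the integral $\int_Ez^\alpha dv$ is a definable function of all the parameters. Bounds obtained from (ii) are therefore uniform in $f$, $g$, $h$ and $j$.

Let $z^0$ be the center of $U$, and let $e_i\in[\frac1{80},\frac12]$ be its half side lengths. Fix an even integer $l$ with $(21/20)^l>d+1$, and put
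\begin{equation*}
F(z):=\sum_{i=1}^d\Big(\frac{z_i-z_i^0}{e_i}\Big)^l,\qquad E_\tau:=\{F\le\tau\}.
\end{equation*}
If $z\notin U^+$, then $|z_i-z_i^0|\ge\frac{21}{20}e_i$ for some $i$. Hence $U\subset E_\tau\subset U^+$ for $d\le\tau\le d+1$.

We apply (ii) to the functions $t\mapsto v(\{z\in E_\tau:\theta\cdot z\le t\})$. It gives at most $p$ points, between which the projection of $\mathbf{1}_{E_\tau}v$ has one sign. We discard the points outside $[-\sqrt d,\sqrt d]$, and list each of the others once or twice, according to whether or not the sign changes there. The resulting polynomial vanishes at all atoms of the projection. So $\mathbf{1}_{E_\tau}v$ has at most $n:=2p$ sign changes. We choose $m:=2(n+d+2)$ and $B:=s:=2m$.

With $n$ fixed, we apply (ii) to the finitely many functions
\begin{equation*}
\mu_\alpha(\tau):=\int_{E_\tau}z^\alpha\,dv\,,\quad|\alpha|\le n .
\end{equation*}
There is an open interval $I\subset(d,d+1)$ of length $c$, on which none of them changes sign. Let $\zeta\in C_c^\infty(I)$ be a translate of a fixed non-negative function of integral $1$, and define
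\begin{equation*}
\psi_\alpha(z):=z^\alpha\int_{F(z)}^\infty\zeta(\tau)\,d\tau .
\end{equation*}
Then $\psi_\alpha\in C_c^\infty(U^+)$, and its derivatives up to order $ds$ are bounded by a constant. By Fubini's theorem and (\ref{eq:test}),
\begin{equation*}
\int\zeta(\tau)\sum_{|\alpha|\le n}|\mu_\alpha(\tau)|\,d\tau=\sum_{|\alpha|\le n}|\langle v,\psi_\alpha\rangle|\le C\,\Gamma .
\end{equation*}
So there is a single $\tau\in I$ for which $|\mu_\alpha(\tau)|\le C\,\Gamma$ for all $|\alpha|\le n$. Lemma \ref{lem:moments} with $E=E_\tau$ gives (\ref{eq:inverse}), with $A$ depending only on $d$ and $K$. Theorem \ref{th:principle} finishes the proof.
\qed

\subsection{Proof of Theorem \ref{th:stable}}

Here constants may depend on $d,r,K$. In both settings, $m$ and $\Lambda$ are such constants. For $0\le a\le k$ we have $(k+a)!/(k-a)!\le(k(k+1))^a$. Since $\ell\le h/4$, it follows from (\ref{eq:weights}) that $w_m(k)\le C(Mh)^{2dm}$ whenever $|k|_\infty\le M$ and $Mh\ge1$. With $\gamma:=dm$, we obtain
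\begin{equation}\label{eq:bern}
\|\Pi_Mu\|_2\le C(Mh)^\gamma\|u\|_{(-m)}\,,\quad u\in\mathcal{M},
\end{equation}
for every real $M\ge1/h$. Combining this with (\ref{eq:lip}) proves (\ref{eq:extra}).

Now let $u=f-g$, with $f,g\in\mathcal{S}_{r,K}(h)$. On almost every line parallel to a coordinate axis, $u$ consists of at most $C/h$ polynomial pieces of degree $r$, each bounded by $\|u\|_\infty$. Substituting $x_i=\cos t$ on this line gives an even periodic function $H$, whose variation over a period is at most $C\|u\|_\infty/h$. Therefore
\begin{equation*}
\int_{-\pi}^\pi|H(t+\tau)-H(t)|^2dt\le C\|u\|_\infty^2\,\tau/h\,,\quad\tau>0 .
\end{equation*}
We average over $0<\tau<\pi/M$ and use Parseval's identity. This shows that the squared $L^2$ distance from $H$ to the cosine polynomials of degree at most $M$ is at most $C\|u\|_\infty^2/(Mh)$. Since $|dx_i|\le|dt|$, the same bound holds for the error of the Legendre projection on the line. Integrating over the lines and summing over the $d$ directions, we get
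\begin{equation}\label{eq:tail}
\|u-\Pi_Mu\|_2\le C(Mh)^{-1/2}\|u\|_\infty .
\end{equation}
If $0<\|\Pi_Nu\|_2\le\|u\|_\infty$, then (\ref{eq:holder}) follows by adding (\ref{eq:extra}) and (\ref{eq:tail}), with
\begin{equation*}
Mh=\big(\|u\|_\infty/\|\Pi_Nu\|_2\big)^{2/(2\gamma+1)}.
\end{equation*}
If $\Pi_Nu=0$, then $u=0$. In the remaining case, (\ref{eq:holder}) follows from $\|u\|_2\le2^{d/2}\|u\|_\infty$.
\qed

\section{A recovery algorithm}

One does not have to evaluate $R$ in order to recover $f$. It is enough to alternate between fitting the local model on each window and restoring the known coefficients. This is a localized form of the projected Landweber iteration \cite{Blum}. Local non-linear fits are also used in \cite{CDMS}, to recover shapes from cell averages.

Let $\mathcal{F}$ be $\mathcal{S}_{r,K}$ or $\mathcal{A}_K$, let $f\in\mathcal{F}(h)$, and let $N$ be as in the corresponding theorem. We are given
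\begin{equation*}
y=\Pi_Nf+e,
\end{equation*}
where $e\in V_N$ accounts for noise and for any error in the model. Fix a tolerance $\tau>0$, set $u_0:=y$, and repeat the following steps for $i=0,1,\dots$
\begin{enumerate}
\item[(i)] For each $j$, find $g_j\in\mathcal{F}$ that minimizes $a_j(u_i-g_j)$, up to an additive error $\tau(L+1)^{-d/2}$.
\item[(ii)] Set $f_i:=\sum_j\chi_jg_j$.
\item[(iii)] Set $u_{i+1}:=f_i-\Pi_Nf_i+y$.
\end{enumerate}

\begin{theorem}
There is a constant $C$, depending only on $d,r,K$, such that for all $i\ge0$ and $M\ge1/h$,
\begin{equation*}
\|\Pi_M(f_i-f)\|_2\le C(Mh)^\gamma\big(2^{-i}\|\Pi_Nf\|_2+\|e\|_2+\tau\big).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\delta_i:=\|u_i-f\|_{(-s)}$. Since $f$ agrees on $W_j$ with a member of $\mathcal{F}$, step (i) gives
\begin{equation*}
a_j(g_j-f)\le2a_j(u_i-f)+\tau(L+1)^{-d/2}.
\end{equation*}
By (\ref{eq:b}), (\ref{eq:inverse}) and (\ref{eq:a}),
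\begin{equation}\label{eq:fit}
\|f_i-f\|_{(-m)}\le\Lambda(2\delta_i+\tau).
\end{equation}
We have $u_{i+1}-f=e+(f_i-f)-\Pi_N(f_i-f)$. So (\ref{eq:gap}) and (\ref{eq:small}) imply
\begin{equation*}
\delta_{i+1}\le\|e\|_2+\tfrac12\delta_i+\tfrac14\tau .
\end{equation*}
Also, by (\ref{eq:gap}) and by (\ref{eq:lip}) with $g=0$,
\begin{equation*}
\delta_0\le\|e\|_2+\varepsilon\|f\|_{(-m)}\le\|e\|_2+\tfrac12\|\Pi_Nf\|_2 .
\end{equation*}
By induction, $\delta_i\le2^{-i-1}\|\Pi_Nf\|_2+2\|e\|_2+\tau/2$. We insert this in (\ref{eq:fit}) and apply (\ref{eq:bern}).
\end{proof}

For splines, adding (\ref{eq:tail}) with $u=f$ bounds the full error $\|\Pi_Mf_i-f\|_2$. The fits in step (i) are non-convex, but they are independent of one another, and the number of unknowns in each depends only on $d,r,K$. Thus the search over all meshes is replaced by $\mathcal{O}(h^{-d})$ problems of fixed dimension per iteration. The stability constants in our proofs are large, and we make no claim about numerical efficiency.

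\end{document}
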